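\documentclass[a4paper,aps,prl,onecolumn,10pt]{revtex4-1}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,dsfont,hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\one}{\mathds{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}

\title{A Conditional Pauli Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The exclusion principle forces each of $N$ fermions to carry at least $\log N$ bits of entropy, but this bound is lost when the entropy is conditioned on a quantum memory. Here, we find what replaces it. If $A$ is one of $N$ fermions and $E_1,\dots,E_m$ are $m\leq N+1$ disjoint observers, all finite-dimensional, then $\sum_r(1+2^{H(A|E_r)})^{-1}\leq1$. Up to closure, and with the dimensions left free, these conditional entropies obey no other constraint. The inequality contains both strong subadditivity and the entropic Pauli bound, and for $N\geq2$ it gives the exact trade-off between the conditional decoupling costs of three observers. It also implies that products of Slater determinants minimize the entropy of any selection of particles from arbitrarily entangled fermionic systems with fixed particle numbers. We deduce that, for $0<k<N$, the entanglement cost between $k$ fermions and the other $N-k$ is at least $\log\binom Nk$, with equality if and only if the state is a mixture of Slater determinants. We further obtain the classical capacity of the channel that keeps $k$ of $N$ fermions and, for even $d-N$, the least deconstruction cost of $N$ fermions in $d$ orbitals.
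\end{abstract}

\maketitle

\paragraph{Introduction.}
Pauli's principle states that no orbital can hold more than one fermion. A state of $N$ fermions $A_1\cdots A_N$ with orbital space $\cH=\mathbb C^d$ is a density operator supported on the antisymmetric subspace $\wedge^N\cH$ of $\cH^{\otimes N}$, and the principle says that the marginal of one particle $A:=A_1$ satisfies $\rho_A\leq\one/N$. For the entropy $H(A):=-\Tr[\rho_A\log\rho_A]$ this gives
\begin{align}\label{eq:pauli}
H(A)\geq\log N\,,
\end{align}
with equality exactly for Slater determinants~\cite{Coleman,CLR}. Throughout, logarithms are binary and all systems are finite-dimensional.

In quantum information theory, uncertainty is measured relative to an observer $E$, by the conditional entropy $H(A|E):=H(AE)-H(E)$. For a classical observer, Eq.~\eqref{eq:pauli} applies to each conditional state and hence persists. For a quantum observer it fails completely. Take the \emph{filled shell}, the unique state of $d$ fermions in $d$ orbitals. Any $j$ of its particles are maximally mixed on $\wedge^j\cH$. If we keep $N$ particles and hand $s\leq d-N$ others to the observer, then
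\begin{align}\label{eq:shell}
H(A|E)=\log\binom d{s+1}-\log\binom ds=\log\frac{d-s}{s+1}\,,
\end{align}
which can be arbitrarily negative at fixed $N$. We ask what is left of the exclusion principle in the presence of quantum side information.

\paragraph{Conditional decoupling of fermions.}
This question has an operational form in the model of Berta, Brand\~ao, Majenz, and Winter's earlier notion of erasing correlations by noise~\cite{GPW}, as extended to conditioning by Berta, Brand\~ao, Majenz, and Wilde~\cite{BBMW,BBMWlong}. Given many copies of $\rho_{ABE}$, one applies a random unitary to $AE$ and an ancilla. The marginal on $BE$ has to be preserved, while $A$ and the ancilla have to become recoverable from $E$, both up to a vanishing error. The least rate of randomness that achieves this is the \emph{deconstruction cost}, and by~\cite[Thm.~1]{BBMW} it equals the conditional quantum mutual information,
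\begin{align}\label{eq:cost}
\cD(A;B|E)=I(A;B|E)=H(A|E)+H(A|R)\,,
\end{align}
where $R$ purifies $ABE$. The same rate suffices to decouple $A$ from $BE$ altogether. Half the infimum of~\eqref{eq:cost} over all extensions of $\rho_{AB}$ is the squashed entanglement~\cite{CW}.

Sharing a filled shell evenly between $E$ and $R$ makes the cost for two fermions as small as $O(1/d)$~\cite{CSW}. A single deconstruction cost therefore hardly notices antisymmetry. We will see that antisymmetry reappears, with no dependence on $d$, when several costs are compared.

\paragraph{Several observers.}
Consider a state on $\wedge^N\cH\otimes E_1\otimes\cdots\otimes E_m$. The observers $E_r$ are separate tensor factors and are otherwise arbitrary. We write
\begin{align*}
h_r:=H(A|E_r)\,.
\end{align*}
Purify the state and, for $r\neq l$, let $B_{rl}$ consist of all systems other than $A$, $E_r$, and $E_l$. By~\eqref{eq:cost},
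\begin{align}\label{eq:pair}
\cD_{rl}:=\cD(A;B_{rl}|E_r)=h_r+h_l\,.
\end{align}
This is also twice the rate of qubits needed to redistribute the particle from observer $r$ to observer $l$ with free entanglement~\cite{DY}. Strong subadditivity~\cite{LR}, in the form known as weak monotonicity, is the statement $h_r+h_l\geq0$.

\paragraph{Main result.}
We determine all constraints that antisymmetry places on the conditional entropies $h_r$ of up to $N+1$ observers.

\begin{theorem}[Conditional Pauli principle]\label{thm:main}
Let $2\leq m\leq N+1$. Every state of $N$ fermions and $m$ observers satisfies
\begin{align}\label{eq:main}
\sum_{r=1}^m\frac1{1+2^{H(A|E_r)}}\leq1\,.
\end{align}
Conversely, as $d$ and the observers vary, the attainable vectors $(h_1,\dots,h_m)$ are dense in the region of $\mathbb R^m$ defined by~\eqref{eq:main}. For $m=N+1$, every boundary point at which the summands are rational is attained.
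\end{theorem}

Thus, if each conditional entropy is read as an energy, the Fermi--Dirac occupations of the observers add up to at most one. For $N=1$ there is no symmetry assumption, and~\eqref{eq:main} is equivalent to $h_1+h_2\geq0$, that is, to strong subadditivity. For $N+1$ trivial observers it is~\eqref{eq:pauli}. For $N+1$ equally informed observers it says $H(A|E_r)\geq\log N$, as if they were classical. The restriction on $m$ is necessary, since a Slater determinant with trivial observers gives the sum $m/(N+1)$. Permutation invariance alone is not enough either: bosons condensed in an orbital known to all observers give $m/2$.

For three observers, the theorem takes a geometric form.

\begin{cor}\label{cor:triangle}
For $N\geq2$ fermions and three observers, the angles $\theta_{rl}:=\arccos2^{-\cD_{rl}/2}$ satisfy
\begin{align}\label{eq:triangle}
\theta_{12}+\theta_{23}+\theta_{13}\geq\pi\,.
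\end{align}
Every triple of non-negative costs that obeys~\eqref{eq:triangle} is a limit of attainable triples.
\end{cor}

In particular, one of the three costs is at least two bits, and one cost can approach zero only if the other two diverge.

Since the observers are arbitrary, they may hold particles of other fermionic systems. This turns the principle into a statement about arbitrarily many entangled systems.

\begin{theorem}\label{thm:add}
Let $\rho$ be any state on $\bigotimes_{i=1}^n\wedge^{N_i}\mathbb C^{d_i}$, and let $K$ consist of $k_i$ particles of the $i$th system for each $i$, where $0\leq k_i\leq N_i$. Then
\begin{align}\label{eq:add}
H(K)\geq\sum_{i=1}^n\log\binom{N_i}{k_i}\,.
\end{align}
Products of Slater determinants attain equality.
\end{theorem}

These results evaluate three quantities that are defined by unbounded optimizations. For the first, recall that the entanglement of formation $E_F$ is the least average entanglement entropy of a decomposition into pure states. The entanglement cost, the rate of ebits needed to prepare a state by local operations and classical communication, is $E_C(\rho)=\lim_n\frac1nE_F(\rho^{\otimes n})$~\cite{HHT}. We write $E_F^{(k)}$ and $E_C^{(k)}$ for the cut $A_1\cdots A_k:A_{k+1}\cdots A_N$.

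\begin{theorem}\label{thm:ops}
Let $0<k<N\leq d$, and let $\rho$ be a state on $\wedge^N\mathbb C^d$.
\begin{enumerate}
\item[(i)] $E_C^{(k)}(\rho)\geq\log\binom Nk$, with equality if and only if $\rho$ is a mixture of Slater determinants.
\item[(ii)] The channel from $\wedge^N\mathbb C^d$ to $\wedge^k\mathbb C^d$ that discards $N-k$ particles has classical capacity $\log\binom dk-\log\binom Nk$.
\item[(iii)] Let $k\leq N/2$ and $s:=(d-N)/2$. Every extension of $\rho$ to a system $E$ satisfies
\begin{align}\label{eq:sq}
\cD(A_1\cdots A_k;A_{k+1}\cdots A_N|E)\geq2\sum_{j=1}^k\log\frac{d+1-s-j}{s+j}\,.
\end{align}
If $d-N$ is even, an extension of the maximally mixed state on $\wedge^N\mathbb C^d$ attains equality, so this state has squashed entanglement $\log\binom d{s+k}-\log\binom ds$.
\end{enumerate}
\end{theorem}

Part (i) gives the entanglement cost of every canonical Gibbs state of non-interacting fermions, across every partition of the particles into two groups. It also shows that $E_C^{(k)}-\log\binom Nk$ is a faithful measure of the entanglement beyond that imposed by antisymmetry.

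\paragraph{Previous work.}
The known refinements of Pauli's principle, such as the generalized Pauli constraints~\cite{AK} and Reuvers' bounds for other permutation symmetries~\cite{Reuvers}, concern marginals without side information. Carlen, Lieb, and Reuvers~\cite{CLR} conjectured the case $n=1$, $k_1=2$ of~\eqref{eq:add}, and Christiansen~\cite{Christiansen} proved that case up to an additive constant. Lemm~\cite{Lemm} related the entropies of different numbers of particles by standard entropy inequalities. The single-copy analogue of Theorem~\ref{thm:ops}(i) for $N=2$ is~\cite[Thm.~4.1]{CLR}.

For many copies, the closest work is that of Christandl, Schuch, and Winter~\cite{CSW} on the maximally mixed state of two fermions. They proved $E_C\geq\log\frac43$ and raised the question whether $E_C=1$, which was known for $d=3$~\cite{Yura}; see~\cite{MY} for $N=d-1$ and $k=1$. They also introduced the extension~\eqref{eq:shell} and conjectured that it is optimal for the squashed entanglement at even $d$. Both statements are contained in the case $N=2$ of Theorem~\ref{thm:ops}. Additivity cannot be taken for granted here. It fails for general subspaces~\cite{Hastings}, and for $\wedge^2\cH$ itself it fails for R\'enyi entropies of order above two~\cite{GHP}. Recent papers have determined the entanglement cost of two-qubit, qubit--qudit, and isotropic states~\cite{Dong,AF26,Fang}. Others have used antisymmetric states to separate squashed entanglement from a variant in which the side information is split between two parties~\cite{Sep,Faithful}. To our knowledge, inequality~\eqref{eq:main} is new for $N\geq2$.

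Our converse builds on Petz's relative modular operator method~\cite{Petz,NP} and on the quadratic form in Kosaki's variational formula~\cite{Kosaki}. For $N=1$ it is closely related to the operator proof of weak monotonicity by Lin, Kim, and Hsieh~\cite{LKH}.

\paragraph{Converse.}
We prove~\eqref{eq:main} through a family of linear inequalities, which is also the form used in the applications.

\begin{prop}\label{prop:converse}
Let $2\leq m\leq N+1$, and let $x_1,\dots,x_m>0$ sum to one. Every state of $N$ fermions and $m$ observers satisfies
\begin{align}\label{eq:linear}
\sum_{r=1}^mx_r(1-x_r)\Big(h_r-\log\frac{1-x_r}{x_r}\Big)\geq0\,.
\end{align}
\end{prop}

To deduce~\eqref{eq:main}, choose the real number $\nu$ for which the numbers $x_r:=(1+2^{h_r-\nu})^{-1}$ sum to one. It exists because their sum increases from $0$ to $m$ with $\nu$. Every bracket in~\eqref{eq:linear} then equals $\nu$, so $\nu\geq0$ and $(1+2^{h_r})^{-1}\leq x_r$.

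Fix a purification $\psi\in\wedge^N\cH\otimes E_1\otimes\cdots\otimes E_m\otimes R$. We regard it as a vector in the larger space with $\cH^{\otimes N}$ in place of $\wedge^N\cH$, and we suppress identity factors. Antisymmetry enters only through the following estimate.

\begin{lemma}\label{lem:exchange}
Let $m\leq N+1$. For any operators $X_r$ on $AE_r$,
\begin{align}\label{eq:exchange}
\Big\|\sum_rX_r\psi\Big\|^2\leq\sum_r\Big(\Tr\big[\rho_{AE_r}X_r^\dagger X_r\big]+\Tr\big[(\one_A\otimes\rho_{E_r})X_rX_r^\dagger\big]\Big)\,.
\end{align}
\end{lemma}

\begin{proof}
The first trace equals $\|X_r\psi\|^2$, so we have to bound the cross terms by the sum of the second traces. In an orthonormal basis of $\cH$, write $X_r=\sum_{a,b}|a\rangle\langle b|\otimes X_r^{ab}$ and $\psi=\sum_c|c\rangle_{A_1}\otimes\psi_c$. Add two further copies $G$ and $A_0$ of $\cH$, and set
\begin{align*}
p_r:=\sum_{a,b}|a\rangle_G\otimes|b\rangle_{A_0}\otimes(X_r^{ab})^\dagger\psi\,,
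\qquad\text{so that}\qquad
\|p_r\|^2=\Tr\big[(\one_A\otimes\rho_{E_r})X_rX_r^\dagger\big]\,.
\end{align*}
Let $F_{0j}$ swap $A_0$ and $A_j$. For $r\neq l$, operators on $E_r$ commute with operators on $E_l$, and therefore
\begin{align}\label{eq:swap}
\langle p_r|F_{01}|p_l\rangle
=\sum_{a,b,c}\langle\psi_c|X_r^{ab}(X_l^{ac})^\dagger|\psi_b\rangle
=\sum_{a,b,c}\langle X_l^{ac}\psi_c|X_r^{ab}\psi_b\rangle
=\langle X_l\psi|X_r\psi\rangle\,.
\end{align}
Each $p_r$ is antisymmetric in $A_1\cdots A_N$. Hence $F_{01}$ may be replaced in~\eqref{eq:swap} by any $F_{0j}$, and so by $\frac1N\sum_{j=1}^NF_{0j}$. On such vectors, the projector $P$ onto the antisymmetric subspace of $A_0A_1\cdots A_N$ acts as $\frac1{N+1}(\one-\sum_jF_{0j})$. The average swap thus acts as $\frac1N(\one-P)-P$. With $p_r^-:=Pp_r$ and $p_r^+:=(\one-P)p_r$, we find
\begin{align*}
\sum_{r\neq l}\langle X_l\psi|X_r\psi\rangle
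&=\frac1N\Big(\Big\|\sum_rp_r^+\Big\|^2-\sum_r\|p_r^+\|^2\Big)-\Big\|\sum_rp_r^-\Big\|^2+\sum_r\|p_r^-\|^2\\
&\leq\frac{m-1}N\sum_r\|p_r^+\|^2+\sum_r\|p_r^-\|^2\leq\sum_r\|p_r\|^2\,,
\end{align*}
by the Cauchy--Schwarz inequality and $m-1\leq N$.
\end{proof}

We now use the lemma to express all $m$ conditional entropies through the elements of a single measurement.

\begin{proof}[Proof of Proposition~\ref{prop:converse}]
Fix $r$. Take a Schmidt decomposition between $AE_r$ and all other systems, and a spectral decomposition,
\begin{align*}
\psi=\sum_\beta\sqrt{\lambda_\beta}\,f_\beta\otimes g_\beta\,,\qquad
\one_A\otimes\rho_{E_r}=\sum_\alpha\mu_\alpha|e_\alpha\rangle\langle e_\alpha|\,,
\end{align*}
keeping only terms with $\lambda_\beta>0$ and $\mu_\alpha>0$. The vectors $v_{\alpha\beta}:=e_\alpha\otimes g_\beta$ are orthonormal. Define
\begin{align*}
M_r:=\sum_{\alpha,\beta}\frac{\lambda_\beta}{\lambda_\beta+\mu_\alpha}|v_{\alpha\beta}\rangle\langle v_{\alpha\beta}|\,.
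\end{align*}
The support of $\rho_{AE_r}$ lies in that of $\one_A\otimes\rho_{E_r}$, so $\psi=\sum_{\alpha,\beta}\sqrt{\lambda_\beta}\langle e_\alpha|f_\beta\rangle v_{\alpha\beta}$. Thus $\psi$ is a combination of eigenvectors of $M_r$ with eigenvalues in $(0,1)$. Taking logarithms on their span gives
\begin{align}\label{eq:logit}
\langle\psi|\log(\one-M_r)-\log M_r|\psi\rangle
=\sum_{\alpha,\beta}\lambda_\beta|\langle e_\alpha|f_\beta\rangle|^2\log\frac{\mu_\alpha}{\lambda_\beta}=h_r\,.
\end{align}
Given any vector $\phi$, choose
\begin{align*}
X_r:=\sum_{\alpha,\beta}\frac{\sqrt{\lambda_\beta}\,\langle v_{\alpha\beta}|\phi\rangle}{\lambda_\beta+\mu_\alpha}\,|e_\alpha\rangle\langle f_\beta|\,.
\end{align*}
Then $X_r\psi=M_r\phi$. The two traces in~\eqref{eq:exchange} weight the squared moduli of the coefficients of $X_r$ by $\lambda_\beta$ and by $\mu_\alpha$, so they add up to $\langle\phi|M_r|\phi\rangle$. For $M:=\sum_rM_r\geq0$, Lemma~\ref{lem:exchange} now says $\|M\phi\|^2\leq\langle\phi|M|\phi\rangle$ for all $\phi$. Hence
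\begin{align}\label{eq:povm}
\sum_{r=1}^mM_r\leq\one\,.
\end{align}

For $0<\varepsilon<1$, the positive definite operators $M_r^\varepsilon:=(1-\varepsilon)M_r+\varepsilon x_r\one$ also satisfy~\eqref{eq:povm}. The logarithm is operator monotone and operator concave, so
\begin{align*}
\log\frac{\one-M_r^\varepsilon}{1-x_r}
\geq\log\Big(\sum_{l\neq r}\frac{x_l}{1-x_r}\,\frac{M_l^\varepsilon}{x_l}\Big)
\geq\sum_{l\neq r}\frac{x_l}{1-x_r}\log\frac{M_l^\varepsilon}{x_l}\,.
\end{align*}
Multiplying by $x_r(1-x_r)$ and summing over $r$ yields
\begin{align*}
\sum_rx_r(1-x_r)\log\frac{\one-M_r^\varepsilon}{1-x_r}\geq\sum_lx_l(1-x_l)\log\frac{M_l^\varepsilon}{x_l}\,.
\end{align*}
Take the expectation in $\psi$ and let $\varepsilon\to0$. By~\eqref{eq:logit}, the result is~\eqref{eq:linear}.
\end{proof}

\paragraph{Achievability.}
Filled shells already exhaust the region.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
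The inequality was proved above. Keep $N$ particles of a filled shell, give $s_r$ others to observer $r$, and discard the rest. By~\eqref{eq:shell}, the $r$th summand in~\eqref{eq:main} is $(s_r+1)/(d+1)$. Given positive $x_r$ with $\sum_rx_r\leq1$, the choice $s_r=\lfloor x_r(d-N)\rfloor$ is admissible, and the summands tend to $x_r$ as $d\to\infty$. If $m=N+1$ and the $x_r$ are rational with sum one, write $x_r=(s_r+1)/(d+1)$ with a common denominator. Then $\sum_rs_r=d-N$, so the point is attained.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:triangle}]
Put $u_r=2^{-h_r}$. Clearing denominators turns~\eqref{eq:main} into
\begin{align*}
u_1u_2+u_2u_3+u_1u_3+2u_1u_2u_3\leq1\,.
\end{align*}
Since $\cos^2\theta_{rl}=u_ru_l$, this is $(\cos\theta_{13}+\cos\theta_{12}\cos\theta_{23})^2\leq\sin^2\theta_{12}\sin^2\theta_{23}$. All angles lie in $[0,\pi/2)$, so it is equivalent to $\cos\theta_{13}\leq\cos(\pi-\theta_{12}-\theta_{23})$, and hence to~\eqref{eq:triangle}. The second claim follows from Theorem~\ref{thm:main}, because~\eqref{eq:pair} defines a linear bijection of $\mathbb R^3$.
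\end{proof}

\paragraph{Additivity.}
We will expand $H(K)$ by the chain rule and bound groups of terms by Proposition~\ref{prop:converse}. The next lemma shows that the groups can be combined with the right weights. Its first step is a fractional form of the perfect packing theorem of Coffman \emph{et al.}~\cite{Packing}, for which we give a direct proof.

\begin{lemma}\label{lem:packing}
Let $1\leq k<L$ be integers. Suppose that the real numbers $y_1,\dots,y_k$ satisfy $y_{j_1}+\dots+y_{j_m}\geq0$ for every list $j_1,\dots,j_m\in\{1,\dots,k\}$ with sum $L$. Then
\begin{align*}
\Sigma:=\sum_{j=1}^k\frac{y_j}{j(L-j)}\geq0\,.
\end{align*}
If $k\leq L-2$, then also $\Sigma\geq y_1/(3(L-1))$.
\end{lemma}

\begin{proof}
We first show that $Y_b:=y_1+\dots+y_b\geq0$ for each $b\leq k$. Put $Z=b(b+1)/2$. Mark random positive integers as follows. The first mark is at $j\in\{1,\dots,b\}$ with probability $(b+1-j)/Z$, and the later gaps are independent and uniform on $\{1,\dots,b\}$. For an integer $t\geq0$, let $O_t$ be the distance from $t$ to the first mark beyond $t$. If $O_t>1$, then $O_{t+1}=O_t-1$. Otherwise $O_{t+1}$ is a new uniform gap. By induction, $\Pr[O_t=j]=(b+1-j)/Z$ for all $t$.

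Cut $[0,L]$ at every mark up to and including the first one beyond $L-b-1$. All pieces have length between $1$ and $b$. The first has length $O_0$, and the last has length $b+1-O_{L-b-1}$. The others start at marks in $\{1,\dots,L-b-1\}$, and each of these integers starts a piece of length $j$ with probability $(b/Z)(1/b)$. The expected number of pieces of length $j$ is therefore
\begin{align*}
\frac{(b+1-j)+j+(L-b-1)}Z=\frac LZ\,.
\end{align*}
Averaging the hypothesis over this random list of lengths gives $Y_b\geq0$.

Now let $k':=\min\{k,L-k-1\}<L/2$. The set of $j$ with $k'<j\leq k$ is invariant under $j\mapsto L-j$, and on it $y_j+y_{L-j}\geq0$. Its contribution to $\Sigma$ is thus non-negative. The numbers $a_j:=1/(j(L-j))$ decrease for $j\leq k'$. Setting $a_{k'+1}:=0$ and summing by parts, we get
\begin{align*}
\Sigma\geq\sum_{b=1}^{k'}(a_b-a_{b+1})Y_b\geq0\,.
\end{align*}
If $k\leq L-2$, then $k'\geq1$. Moreover $a_2\leq\frac23a_1$, since either $k'=1$ or $L\geq5$. Keeping only the term $b=1$ proves the last claim.
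\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:add}]
The state is invariant under permutations within each system. The entropy of a set of particles therefore depends only on how many it takes from each system.

Put $L_i=N_i+1$. Label the particles of $K$ by pairs $(i,j)$ with $1\leq j\leq k_i$, and order them by increasing $j/L_i$. We use two such orders: the order $+$ breaks ties by increasing $i$, and the order $-$ by decreasing $i$. Let $h_{ij}^\pm$ be the entropy of particle $(i,j)$ conditioned on all its predecessors in the order $\pm$, and define
\begin{align*}
y_{ij}:=j(L_i-j)\Big(\frac{h_{ij}^++h_{ij}^-}2-\log\frac{L_i-j}j\Big)\,.
\end{align*}
The chain rule and $\prod_{j\leq k_i}(L_i-j)/j=\binom{N_i}{k_i}$ give
\begin{align}\label{eq:chain}
H(K)-\sum_i\log\binom{N_i}{k_i}=\sum_i\sum_{j=1}^{k_i}\frac{y_{ij}}{j(L_i-j)}\,.
\end{align}
It suffices to verify the hypothesis of Lemma~\ref{lem:packing} for each $i$ with $k_i\geq1$.

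Let $j_1,\dots,j_m\in\{1,\dots,k_i\}$ have sum $L_i$. Then $m\geq2$, so we can choose signs $\sigma_1,\dots,\sigma_m$ that are not all equal. We want disjoint observers such that observer $r$ holds, from each system, as many particles as precede $(i,j_r)$ in the order $\sigma_r$. We check that there are enough particles.

From system $i$ the observers take $\sum_r(j_r-1)=N_i-(m-1)$ particles, which leaves $m-1$ fermions. From a system $i'\neq i$, observer $r$ takes at most $j_rL_{i'}/L_i$ particles. It takes strictly fewer than this if the order $\sigma_r$ puts $i$ before $i'$ in a tie, and that happens for at least one $r$. The total is therefore less than $L_{i'}$, and so at most $N_{i'}$.

Apply Proposition~\ref{prop:converse} to the remaining $m-1$ fermions of system $i$ and these $m$ observers, with $x_r=j_r/L_i$. This gives
\begin{align*}
\sum_rj_r(L_i-j_r)\Big(h_{ij_r}^{\sigma_r}-\log\frac{L_i-j_r}{j_r}\Big)\geq0\,.
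\end{align*}
Averaging with the same inequality for the opposite signs yields $\sum_ry_{ij_r}\geq0$, as required. Finally, $k$ particles of an $N$-particle Slater determinant are maximally mixed on a space of dimension $\binom Nk$, which proves the equality statement.
\end{proof}

The proof gives more when all $N_i=N$ and all $k_i=k$ with $0<k<N$. For $T\subseteq[n]:=\{1,\dots,n\}$, let $Q_T$ consist of one particle $Q_i$ from each system $i\in T$, and put
\begin{align*}
\delta_T:=H(Q_T)-|T|\log N\geq0\,.
\end{align*}
The particles $(i,1)$ come first in both orders, so $\sum_iy_{i1}=N\delta_{[n]}$. The last part of Lemma~\ref{lem:packing} and~\eqref{eq:chain} then give
\begin{align}\label{eq:stable}
H(K)-n\log\binom Nk\geq\frac13\,\delta_{[n]}\,.
\end{align}

\paragraph{Costs and capacities.}
For the equality condition in Theorem~\ref{thm:ops}(i), we need to know that among very many observers most are nearly classical. We use a qualitative form of a theorem of Brand\~ao, Piani, and Horodecki~\cite[Thm.~1]{BPH}. For every dimension $D$ and every $\eta>0$ there is an $m$ with the following property: for any channel from a $D$-dimensional system to $E_1\cdots E_m$, all but at most $\eta m$ of the marginal channels are within $\eta$, in diamond norm, of a measure-and-prepare channel.

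\begin{lemma}\label{lem:many}
For $2\leq N\leq d$ and $\varepsilon>0$ there is an $m$ such that every extension of a state $\omega$ on $\wedge^N\mathbb C^d$ to $m$ observers satisfies $\frac1m\sum_rH(A|E_r)\geq E_F^{(1)}(\omega)-\varepsilon$.
\end{lemma}

\begin{proof}
Every extension arises from a purification of $\omega$ by a channel on a system of dimension $D=\binom dN$. Take $\eta\leq1/2$ and the corresponding $m$. For all but $\eta m$ values of $r$, the state of the fermions and $E_r$ is within $\eta$ in trace norm of a state $\sum_zq_z\omega^z\otimes\tau^z$ with $\sum_zq_z\omega^z=\omega$. For the latter state, concavity of the conditional entropy gives
\begin{align*}
H(A|E_r)\geq\sum_zq_zH(A)_{\omega^z}\geq E_F^{(1)}(\omega)\,.
\end{align*}
By the Alicki--Fannes inequality~\cite{AlickiFannes}, the two conditional entropies differ by at most $4\eta\log d+2H_{\rm bin}(\eta)$, where $H_{\rm bin}$ is the binary entropy. The exceptional observers satisfy $H(A|E_r)\geq-\log d\geq E_F^{(1)}(\omega)-2\log d$. It remains to choose $\eta$ with $6\eta\log d+2H_{\rm bin}(\eta)\leq\varepsilon$.
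\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ops}]
(i) Every vector in a decomposition of $\rho^{\otimes n}$ lies in $(\wedge^N\cH)^{\otimes n}$, so Theorem~\ref{thm:add} gives the lower bound. For a mixture of Slater determinants, $E_C^{(k)}\leq E_F^{(k)}\leq\log\binom Nk$.

Suppose that $\rho$ is not such a mixture. The minimum defining $E_F^{(1)}$ is attained, so the equality condition of~\eqref{eq:pauli} implies $g:=E_F^{(1)}(\rho)-\log N>0$. Take $m$ from Lemma~\ref{lem:many} with $\varepsilon=g/2$, and let $n=mt$ for an integer $t\geq1$. Consider any pure state on $(\wedge^N\cH)^{\otimes n}$, with single-system marginals $\omega_1,\dots,\omega_n$.

We first show that the excess entropy of a subset is controlled by that of the whole,
\begin{align}\label{eq:subset}
\delta_T\leq2\delta_{[n]}\qquad\text{for all }T\subseteq[n]\,.
\end{align}
Let $U$ be the complement of $T$, and fix $i\in U$. Give each of $N$ observers one particle from every system in $T$ and from every system $i'\in U$ with $i'<i$. Give one more observer a particle from every system $i'\in U$ with $i'>i$. Apply~\eqref{eq:linear} to the $N$ fermions of system $i$ with $x_r=1/(N+1)$, and sum over $i\in U$. By the chain rule,
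\begin{align*}
N(\delta_{[n]}-\delta_T)+\delta_U\geq0\,,\qquad\text{and by symmetry}\qquad N(\delta_{[n]}-\delta_U)+\delta_T\geq0\,.
\end{align*}
Adding $N$ times the first inequality to the second gives $(N-1)\delta_T\leq N\delta_{[n]}$, which implies~\eqref{eq:subset}.

Next choose a uniformly random set $T$ of size $t$, and expand $H(Q_T)$ by the chain rule in a random order. Each term has the form $H(Q_i|Q_V)$, where $i$ is uniform and $V$ is a uniform subset of $[n]\setminus\{i\}$ of a fixed size less than $t$. We may generate $V$ by drawing $m$ disjoint subsets of that size and selecting one of them at random. By Lemma~\ref{lem:many}, each term has expectation at least $\frac1n\sum_iE_F^{(1)}(\omega_i)-g/2$. Together with~\eqref{eq:subset}, this gives
\begin{align*}
2\delta_{[n]}\geq t\Big(\frac1n\sum_iE_F^{(1)}(\omega_i)-\log N-\frac g2\Big)\,.
\end{align*}
Average over any decomposition of $\rho^{\otimes n}$ into pure states. Each $\omega_i$ averages to $\rho$ and $E_F^{(1)}$ is convex, so the average of $\delta_{[n]}$ is at least $tg/4$. By~\eqref{eq:stable},
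\begin{align*}
\frac1nE_F^{(k)}(\rho^{\otimes n})\geq\log\binom Nk+\frac g{12m}\,.
\end{align*}
Since $m$ does not depend on $t$, the same bound holds for $E_C^{(k)}(\rho)$.

(ii) The classical capacity is the regularized Holevo information~\cite{Holevo,SW}. For $n$ uses, the average output has entropy at most $n\log\binom dk$, and by Theorem~\ref{thm:add} every output has entropy at least $n\log\binom Nk$. The uniform ensemble of the Slater determinants formed from a fixed basis attains both bounds for $n=1$.

(iii) Let $R$ purify the extension. By~\eqref{eq:cost} and the chain rule, the cost equals
\begin{align*}
\sum_{j=1}^k\big[H(A_j|A_1\cdots A_{j-1}E)+H(A_j|A_1\cdots A_{j-1}R)\big]\,.
\end{align*}
Fix $j$. Let one observer hold $E$ and $j-1$ particles, and let a second hold $R$ and $j-1$ other particles. This leaves $N-2j+2$ fermions, so we may add $N-2j+1$ trivial observers. Apply~\eqref{eq:linear} with $x_r=(s+j)/(d+1)$ for the first two observers and $x_r=1/(d+1)$ for the others. These numbers sum to one. The terms of the trivial observers are non-positive, since $H(A)\leq\log d$. Hence the $j$th bracket above is at least $2\log\frac{d+1-s-j}{s+j}$, which proves~\eqref{eq:sq}. If $s$ is an integer, take a filled shell and give $s$ particles each to $E$ and $R$. By~\eqref{eq:shell}, every bracket then attains its bound.
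\end{proof}

\paragraph{Discussion.}
A deconstruction cost involves two observers, the conditioning system and the purifying system. For $m=2$, Theorem~\ref{thm:main} shows that fermions satisfy no dimension-independent constraint on $(h_1,h_2)$ beyond strong subadditivity, up to closure. This accounts for the small squashed entanglement of antisymmetric states. Entanglement cost behaves differently because many copies supply a third observer. For $n$ pairs $A_iB_i$, the lists $A_{<i}$, $B_{<i}$, and $A_{>i}$ are disjoint, and for each of them the conditional entropies of $A_i$ sum over $i$ to $H(A_1\cdots A_n)$. The gap between the two entanglement measures thus reflects the difference between two and three observers in~\eqref{eq:main}.

The angles in Corollary~\ref{cor:triangle} also have a meaning in terms of recovery. By the Fawzi--Renner inequality~\cite{FR}, $\theta_{rl}$ is an upper bound on the Bures angle with which the state on $AB_{rl}E_r$ can be restored from its marginal on $B_{rl}E_r$ by acting on $E_r$. For fermions, these three bounds always add up to at least $\pi$.

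\paragraph{Conclusion.}
We found a sharp form of the exclusion principle with quantum side information for up to $N+1$ observers. It contains strong subadditivity, and it makes the minimum entropies of fermionic marginals additive. Several questions remain open. For $m>N+1$, every set of $N+1$ observers obeys~\eqref{eq:main}, but we have not determined the full region. We do not know whether, for $N\geq2$, all states with equality in~\eqref{eq:main} are built from filled shells. The bound~\eqref{eq:sq} holds for odd $d-N$ as well, but we have not shown it to be optimal there. Finally, Theorem~\ref{thm:add} gives additivity among fermionic systems only, and it would be interesting to know whether one of the systems can be replaced by an arbitrary bipartite subspace.

\paragraph{Correction of attribution.}
The first sentence under ``Conditional decoupling of fermions'' misstates the names and should read: ``This question has an operational form in the model of Berta, Brand\~ao, Majenz, and Wilde~\cite{BBMW,BBMWlong}, which adds a conditioning system to the erasure model of Groisman, Popescu, and Winter~\cite{GPW}.''

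\end{document}
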